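# PRIVACY AMPLIFICATION BY ITERATION FROM ONE CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projected alternating direction method (PADM) is a recent algorithm for private optimization under a linear constraint. Its main theorem says that the Rényi privacy loss of a record is inversely proportional to the number of noisy steps from its use to the output. However, the existing proof cites a general amplification theorem, whose known proofs need shifted divergences, transport operators or an auxiliary process. We give a short, self-contained proof that uses none of them. It builds the algorithm backward from the output, so that each induction step is one translation of an integration variable followed by Hölder's inequality. The hypotheses and the constant are unchanged. The random-stopping guarantee and the privacy-utility tradeoff follow, and the bounds for Laplace noise improve by a factor of the dimension.

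## 1 INTRODUCTION

A noisy iterative algorithm that releases only its last iterate protects early records better than late ones (Feldman et al., 2018). Cyffers et al. (2023) and Chan et al. (2024) study this effect for the model

$$\min_{x\in\mathbb R^p,\;y\in\mathbb R^l}\{F(x)+g(y)\}\quad s.t.\ Ax+By=c\in\mathbb R^m, \tag{1}$$

where $F$ depends on private data and $g$ is public. The manuscript *Privacy Amplification by Iteration with Projected Alternating Direction Method*, cited below as [S], introduces PADM to keep every iterate feasible. Its main theorem [S, Theorem 3.5] concerns $n$ steps with sensitivity $C$ and Gaussian noise of scale $\sigma$. It states that changing the $i$-th record changes the output by at most

$$\frac{2\alpha C^2}{\sigma^2(n-i+1)}$$

in Rényi divergence of order $\alpha$. The proof in [S] substitutes parameters into Theorem 22 of Feldman et al. (2018), which contains the difficulty.

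The proofs of that theorem known to us run forward in time, appending a step at the end of the algorithm. The new step receives two random inputs. A bound on their divergence alone does not give the required gain, so the induction must also carry a coupling.

**We attach the new step at the beginning instead.** Its inputs are then two fixed points, and the shift between them is a constant vector. The desired inequality becomes its own induction hypothesis. This gives the following results.

**1.** We prove the main theorem at full strength by a single induction. No lemma of [S] and no amplification or composition theorem is cited.

**2.** We deduce the random-stopping guarantee and the privacy-utility tradeoff [S, Theorems 3.6 and 3.7]. The former needs $n\ge3$, a restriction missing from [S]. The latter holds in a stronger form.

**3.** The same proof covers Laplace noise and removes the factor $m$ from [S, Theorem A.1].

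## 2 PRELIMINARIES AND RELATED WORKS

### 2.1 DIFFERENTIAL PRIVACY

Fix $\alpha>1$. Norms are Euclidean unless stated otherwise. For positive densities $Q,Q'$ on $\mathbb R^m$, put

$$M(Q\|Q'):=\int Q^\alpha (Q')^{1-\alpha},\qquad D_\alpha(Q\|Q'):=\frac{\ln M(Q\|Q')}{\alpha-1}.$$

We use the same notation for random vectors with these densities.

**Definition 1** (Mironov, 2017; Feldman et al., 2018)**.** A mechanism is *$(\alpha,\epsilon)$-RDP for its $i$-th input* if its outputs on any two data sets that differ only in record $i$ have divergence $D_\alpha\le\epsilon$. It is *$(\alpha,\epsilon)$-RDP* if this holds for every $i$.

We need one property of $M$, its standard joint convexity.

**Lemma 1** (Hölder's inequality for mixtures)**.** *Let $w,w'$ be positive probability densities with respect to a $\sigma$-finite measure $\nu$. Let $Q_z,Q'_z$ be jointly measurable, uniformly bounded families of positive densities on $\mathbb R^m$. Then*

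$$M\Big(\int w(z)Q_z\,d\nu\,\Big\|\int w'(z)Q'_z\,d\nu\Big)\le\int w(z)^\alpha w'(z)^{1-\alpha}\,M(Q_z\|Q'_z)\,d\nu .$$

See Appendix A.1. Every output density below is a mixture of translates of a positive bounded noise density, so the lemma applies.

### 2.2 PRIVACY AMPLIFICATION BY ITERATION

Feldman et al. (2018) track the shifted divergence

$$D_\alpha^{(r)}(Q\|Q'):=\inf\{D_\alpha(Q''\|Q'):W_\infty(Q,Q'')\le r\},$$

where $W_\infty$ is the $\infty$-Wasserstein distance. They prove one lemma for adding noise and another for applying a non-expansive map. Balle et al. (2019) replace the infimum by explicit couplings and transport operators. Asoodeh et al. (2020) use contraction coefficients, which give a different bound that depends on the diameter of the domain.

The simplest previous argument we know is that of Altschuler & Chewi (2023, Section 3.2) and Bok et al. (2024), a discrete form of the coupling of Arnaudon et al. (2006). For a run $X_k=\mathcal T_k(X_{k-1})+Z_k$, it introduces a further process

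$$\widetilde X_k=\eta_k\mathcal T_k(X_{k-1})+(1-\eta_k)\mathcal T_k(\widetilde X_{k-1})+Z_k$$

that starts on the second run and ends on the first. One recursion bounds its distance to the first run. Another, based on a composition rule, bounds its divergence from the second.

Two ideas in our proof come from these works: dividing the initial gap among the steps, and absorbing each part into the noise. Two others are familiar elsewhere. Bounding a divergence by the distance between inputs is the viewpoint of smooth RDP (Hu et al., 2024). Working backward from the output is standard in concentration proofs for Markov chains (see Eldan et al., 2016, Section 2.1). Our contribution is the observation that this order of induction makes the coupling constructions unnecessary.

## 3 METHODOLOGY

### 3.1 THE PADM OPERATOR

Let $f:\mathbb R^p\to\mathbb R$ and $g:\mathbb R^l\to\mathbb R$ be convex, possibly non-differentiable, and let $\beta>0$. Define

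$$\mathcal P_{f,A}(u)\in\operatorname*{argmin}_x\Big\{f(x)+\frac\beta2\|Ax-u\|^2\Big\},$$

and likewise $\mathcal P_{g,B}$. As in [S], these minimizers are assumed to exist. Writing out the projection in [S, (9) and (14)] gives the PADM operator

$$\mathcal T_f(u)=\tfrac12\big(A\mathcal P_{f,A}(u)-B\mathcal P_{g,B}(c-u)+c\big). \tag{2}$$

**Proposition 3.1.** *For all $u,u'\in\mathbb R^m$, we have $\|\mathcal T_f(u)-\mathcal T_f(u')\|\le\|u-u'\|$.*

Appendix A.2 contains the proof.

### 3.2 PRIVATE PADM

Given records $d_1,\dots,d_n$ and convex losses $f_k:=f(\cdot,d_k)$, the algorithm starts from a fixed $x_0$, sets $u_0=Ax_0$, and computes

$$u_k=\mathcal T_{f_k}(u_{k-1})+\frac{z_k}2,\qquad x_k=Vu_k,\qquad V:=A^\top(AA^\top)^{-1}. \tag{3}$$

Here $A$ has full row rank, as in [S]. Since $u_k=Ax_k$, releasing $u_k$, $x_k$ or both has the same privacy cost.

The $z_k$ are independent. Their coordinates are i.i.d., either Gaussian with variance $\sigma^2$ or Laplace with scale $\sigma$ (called $\lambda$ in [S]), and have mean zero. Let $\varphi$ be the density of $z_k/2$.

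**Proposition 3.2.** *Put $\kappa:=2\alpha(\alpha-1)/\sigma^2$. For either noise and every $a\in\mathbb R^m$,*

$$\int\varphi(z)^\alpha\varphi(z+a)^{1-\alpha}\,dz\le e^{\kappa\|a\|^2}. \tag{4}$$

This standard one-step estimate is computed in Appendix A.3.

### 3.3 PRIVACY AMPLIFICATION WITH PRIVATE PADM

**Condition 1** (Sensitivity; [S, Condition 2])**.** *Replacing any $d_k$ by another record, with loss $f_k'$, gives $\|\mathcal T_{f_k}(u)-\mathcal T_{f_k'}(u)\|\le C$ for all $u$.*

**Theorem 3.1** (Main theorem)**.** *Under Condition 1, for either noise, $u_n$ is $\big(\alpha,\frac{2\alpha C^2}{\sigma^2(n-i+1)}\big)$-RDP for the $i$-th input.*

The proof is in Appendix A.4, and its idea is as follows. Suppose that two runs differ by $(t+1)a$ when $t+1$ noise vectors remain. Translating the next noise vector by $a$ costs a factor $e^{\kappa\|a\|^2}$ in $M$. It leaves a gap of at most $t\|a\|$ with $t$ noise vectors remaining, which is the same problem one step shorter.

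Now let $K$ be uniform on $\{1,\dots,n\}$ and independent of everything else.

**Theorem 3.2** (Random stopping)**.** *Under Condition 1, for either noise, $u_K$ is $(\alpha,\epsilon_0)$-RDP with*

$$\epsilon_0=\frac1{\alpha-1}\ln\Big(\frac1n\sum_{t=1}^ne^{\kappa C^2/t}\Big). \tag{5}$$

*If $n\ge3$ and $\sigma\ge C\sqrt{2\alpha(\alpha-1)}$, then $\epsilon_0\le\frac{4\alpha C^2\ln n}{n\sigma^2}$.*

Appendix A.5 proves this. It also shows that the last privacy bound, stated in [S, Theorem 3.6] without a restriction on $n$, is false for $n=1,2$.

For utility, the records are i.i.d. and $F:=\mathbb E f(\cdot,d)$.

**Condition 2** (Sampling error; [S, Condition 1])**.** *For all $u$ and $k$, $\mathbb E\|\mathcal T_{f_k}(u)-\mathcal T_F(u)\|^2\le\mu^2$.*

**Theorem 3.3** (Privacy-utility tradeoff)**.** *Suppose $\mathcal T_F$ is $\tau$-Lipschitz with $\tau<1$ and has fixed point $u_*$, and put $x_*:=Vu_*$. Suppose Condition 2 holds with $\mu=0$. For $n\ge2$, set $\epsilon:=\frac{4\alpha C^2\ln n}{n\sigma^2}$, the privacy level in Theorem 3.2. Then for Gaussian noise,*

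$$\mathbb E\|x_K-x_*\|^2\le\frac{\|V\|^2}{1-\tau^2}\Big(\frac{\|A\|^2\|x_0-x_*\|^2}{n}+\frac{m\alpha C^2\ln n}{n\epsilon}\Big). \tag{6}$$

*For Laplace noise the last term is doubled.*

The proof is in Appendix A.6. Inequality (6) implies [S, Theorem 3.7], whose proof uses the same $\epsilon$. That result has the smaller denominator $1-\tau^2-\tau C\sqrt{m\alpha}$ (implicitly positive), an extra error term, and an upper restriction on $\sigma$. For Laplace noise, (6) replaces the $m^2$ of [S, Theorem A.3] by $m$.

## 4 COMPARISON OF PROOFS

All the proofs in Table 1 use non-expansiveness and a one-step noise estimate. The table lists what else they use. Lemma 1 is an instance of data processing, so it adds nothing to the requirements of the earlier proofs.

Table 1: Ingredients of the amplification proofs.

| Proof | Auxiliary objects | Results needed |
|---|---|---|
| Feldman et al. (2018), used by [S] | Shifted divergence, $W_\infty$ couplings | Data processing, shift reduction, contraction lemma |
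| Balle et al. (2019) | Intermediate laws, transport operators | Data processing, coupling inequality, distance bounds |
| Altschuler & Chewi (2023) | Interpolating process | Data processing, shifted composition, distance recursion |
| Bok et al. (2024) | Interpolating process, tradeoff functions | Data processing, strong composition, distance recursion, conversion to RDP |
| Appendix A.4 | None | Lemma 1 |

The saving does not come from special features of PADM, or from changing only one step. The same induction proves the general bound of Feldman et al. (2018, Theorem 22) for noise with positive bounded densities.

**Proposition 4.1.** *Fix any norm on $\mathbb R^m$. Let $u_k=\mathcal T_k(u_{k-1})+\xi_k$ and $u_k'=\mathcal T_k'(u'_{k-1})+\xi_k$ start from the same point. Suppose the maps are non-expansive, $\sup_u\|\mathcal T_k(u)-\mathcal T_k'(u)\|\le s_k$, and the $\xi_k$ are independent with positive bounded densities. Let $a_k\ge0$ satisfy $\rho_k:=\sum_{j\le k}(s_j-a_j)\ge0$ for all $k$, with $\rho_n=0$. Then*

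$$D_\alpha(u_n\|u_n')\le\sum_{k=1}^nR_k,\qquad R_k:=\sup_{\|a\|\le a_k}D_\alpha(\xi_k+a\,\|\,\xi_k).$$

The proof is in Appendix A.7. Nothing in Section 3 depends on it.

## 5 CONCLUSIONS AND FUTURE WORKS

When the induction starts at the output, the amplification theorem for PADM follows from translation invariance of Lebesgue measure and Hölder's inequality. The same inequality handles the steps before the changed record and the random stopping time. It would be useful to know whether this order of induction also shortens analyses that combine iteration with subsampling.

## REFERENCES

[S] *Privacy amplification by iteration with projected alternating direction method.* Manuscript, authors not listed.

J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

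S. Asoodeh, M. Diaz, and F. P. Calmon. Privacy amplification of iterative algorithms via contraction coefficients. arXiv:2001.06546, 2020.

B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.

J. Bok, W. Su, and J. M. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.

M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

T-H. H. Chan, H. Xie, and M. Zhao. Privacy amplification by iteration for ADMM with (strongly) convex objective functions. *AAAI*, 2024.

E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

R. Eldan, J. R. Lee, and J. Lehec. Transport-entropy inequalities and curvature in discrete-space Markov chains. arXiv:1604.06859, 2016.

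V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018. arXiv:1808.06651.

Y. Hu, A. Sanyal, and B. Schölkopf. Provable privacy with non-private pre-processing. arXiv:2403.13041, 2024.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

# A APPENDIX

## A.1 PROOF OF LEMMA 1

For positive integrable functions $G$ and $H$, Hölder's inequality applied to $G=(G^\alpha H^{1-\alpha})^{1/\alpha}H^{1-1/\alpha}$ gives

$$\Big(\int G\,d\nu\Big)^\alpha\Big(\int H\,d\nu\Big)^{1-\alpha}\le\int G^\alpha H^{1-\alpha}\,d\nu.$$

Take $G(z)=w(z)Q_z(u)$ and $H(z)=w'(z)Q'_z(u)$, and integrate over $u$. $\square$

## A.2 PROOF OF PROPOSITION 3.1

Let $x=\mathcal P_{f,A}(u)$ and $x'=\mathcal P_{f,A}(u')$. Optimality gives $\beta A^\top(u-Ax)\in\partial f(x)$, and likewise at $x'$. Adding the two subgradient inequalities yields

$$\|Ax-Ax'\|^2\le\langle u-u',Ax-Ax'\rangle.$$

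Hence $A\mathcal P_{f,A}$ is single-valued and non-expansive. So is $B\mathcal P_{g,B}$, and (2) is therefore an average of two non-expansive maps. $\square$

## A.3 PROOF OF PROPOSITION 3.2

**Gaussian noise.** Here $\varphi(z)\propto e^{-2\|z\|^2/\sigma^2}$. Equality holds in (4), because

$$\alpha\|z\|^2+(1-\alpha)\|z+a\|^2=\|z+(1-\alpha)a\|^2-\alpha(\alpha-1)\|a\|^2 .$$

**Laplace noise.** Both sides of (4) factor over coordinates, so take $m=1$ and put $\theta=2|a|/\sigma$. The left side is

$$J(\theta)=\frac12\int e^{-\alpha|z|+(\alpha-1)|z+\theta|}\,dz=\frac{\alpha e^{(\alpha-1)\theta}+(\alpha-1)e^{-\alpha\theta}}{2\alpha-1}.$$

This function satisfies $J(0)=1$, $J'(0)=0$, $J'\ge0$ and $J''+J'=\alpha(\alpha-1)J$. Thus $(\ln J)''\le J''/J\le\alpha(\alpha-1)$, and $\ln J(\theta)\le\alpha(\alpha-1)\theta^2/2=\kappa a^2$. $\square$

The formula for $J$ appears in Mironov (2017), and the quadratic bound also follows from Bun & Steinke (2016).

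## A.4 PROOF OF THEOREM 3.1

For $1\le t\le n-i+1$, let $Q_t^v$ be the density of the output when the current value is $v$ and the first of the last $t$ noise vectors is about to be added. That is,

$$Q_1^v=\varphi(\cdot-v),\qquad Q_{t+1}^v=\int\varphi(z)\,Q_t^{\mathcal T(v+z)}\,dz\quad\text{with }\mathcal T=\mathcal T_{f_{n-t+1}}. \tag{7}$$

These densities involve only the records after $i$, so they are the same for both data sets. We claim that

$$M(Q_t^v\|Q_t^{v'})\le e^{\kappa\|v-v'\|^2/t}\qquad\text{for all }v,v'. \tag{8}$$

For $t=1$ this is (4). To pass from $t$ to $t+1$, put $a=(v-v')/(t+1)$ and replace $z$ by $z+a$ in the integral for $v'$:

$$Q_{t+1}^{v'}=\int\varphi(z+a)\,Q_t^{\mathcal T(v'+a+z)}\,dz. \tag{9}$$

By Proposition 3.1, $\|\mathcal T(v+z)-\mathcal T(v'+a+z)\|\le t\|a\|$ for every $z$. Apply Lemma 1 to (7) and (9), then the induction hypothesis, then (4):

$$M(Q_{t+1}^v\|Q_{t+1}^{v'})\le\int\varphi(z)^\alpha\varphi(z+a)^{1-\alpha}\,e^{\kappa t\|a\|^2}dz\le e^{\kappa(t+1)\|a\|^2}=e^{\kappa\|v-v'\|^2/(t+1)}.$$

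This proves (8).

Finally, take $t=n-i+1$. The iterate $u_{i-1}$ has the same law $\nu$ for both data sets. The two output densities are therefore the $\nu$-averages over $u$ of $Q_t^{\mathcal T_{f_i}(u)}$ and $Q_t^{\mathcal T_{f_i'}(u)}$. Lemma 1 with $w=w'=1$, together with (8) and Condition 1, gives $M(u_n\|u_n')\le e^{\kappa C^2/t}$. Hence

$$D_\alpha(u_n\|u_n')\le\frac{\kappa C^2}{(\alpha-1)t}=\frac{2\alpha C^2}{\sigma^2(n-i+1)}.\qquad\square$$

## A.5 PROOF OF THEOREM 3.2

Put $h=\kappa C^2$, and let the data sets differ in record $i$. For $k<i$ we have $M(u_k\|u_k')=1$. For $k\ge i$, Theorem 3.1 gives $M(u_k\|u_k')\le e^{h/(k-i+1)}$. Lemma 1, with $\nu$ uniform on $\{1,\dots,n\}$ and $w=w'=1$, now yields (5).

The condition on $\sigma$ says that $h\le1$. Concavity of $s\mapsto s^h$ then gives

$$\epsilon_0\le\frac{2\alpha C^2}{\sigma^2}\ln b_n,\qquad b_n:=\frac1n\sum_{t=1}^ne^{1/t}.$$

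It remains to check that $b_n\le n^{2/n}$ for $n\ge3$. Direct evaluation gives $b_3<2<3^{2/3}$, $b_4<2=4^{2/4}$ and $b_5<1.7<5^{2/5}$.

For $n\ge6$ we have $\sum_{t\le n}(e^{1/t}-1)\le2\ln n$. Indeed, at $n=6$ the sum is below $3.45<2\ln6$, and each later term is at most $2/t\le2\ln\frac t{t-1}$. Thus $\ln b_n\le b_n-1\le(2\ln n)/n$. $\square$

**Sharpness and the cases $n=1,2$.** Take Gaussian noise in dimension one, with

$$A=1,\quad B=-1,\quad c=x_0=0,\quad \beta=\tfrac12,\quad g=0,\quad f(x,d)=-dx,\quad d\in\{L,L+C\}.$$

Then $\mathcal T_{f(\cdot,d)}(u)=u+d$, so Condition 1 holds. Compare the data sets $(L,\dots,L)$ and $(L+C,L,\dots,L)$. Their $k$-th iterates are Gaussian with variance $k\sigma^2/4$ and means $kL$ and $kL+C$. Theorem 3.1 therefore holds with equality.

For the stopped outputs, restrict the integral defining $M$ to the disjoint intervals $|u-kL|<L/2$. After recentering at $kL$, the two densities converge pointwise as $L\to\infty$ to $1/n$ times those of $\mathcal N(0,k\sigma^2/4)$ and $\mathcal N(C,k\sigma^2/4)$. By Fatou's lemma,

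$$\liminf_{L\to\infty}M(u_K\|u'_K)\ge\frac1n\sum_{k=1}^ne^{h/k},$$

so (5) is sharp. The right side is $e^h$ for $n=1$ and at least $e^{3h/4}$ for $n=2$. In both cases it exceeds the bound $e^{2h(\ln n)/n}$ asserted in [S, Theorem 3.6].

By Fatou's lemma again, the violation persists for $g(y)=\eta y^2$ with small $\eta>0$. Requiring $\mathcal T_F$ to have a fixed point therefore does not remove it.

## A.6 PROOF OF THEOREM 3.3

Put $r_k^2=\mathbb E\|u_k-u_*\|^2$ and $\delta^2=\mathbb E\|z_k\|^2$. Since $\mu=0$ and $d_k$ is independent of $u_{k-1}$, we have $\mathcal T_{f_k}(u_{k-1})=\mathcal T_F(u_{k-1})$ almost surely. The noise is centered and independent of $u_{k-1}$, so

$$r_k^2\le\tau^2r_{k-1}^2+\frac{\delta^2}4,\qquad\text{and hence}\qquad\frac1n\sum_{k=1}^nr_k^2\le\frac1{1-\tau^2}\Big(\frac{r_0^2}n+\frac{\delta^2}4\Big).$$

Now use $x_k-x_*=V(u_k-u_*)$ for $k\ge1$ and $u_0-u_*=A(x_0-x_*)$. We have $\delta^2=m\sigma^2$ for Gaussian noise and $\delta^2=2m\sigma^2$ for Laplace noise. Substituting $\sigma^2=4\alpha C^2\ln n/(n\epsilon)$ gives the result. $\square$

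## A.7 PROOF OF PROPOSITION 4.1

Let $Y_k^v$ and $\bar Y_k^v$ be the outputs of the two iterations when the value just before adding $\xi_k$ is $v$. We show by downward induction on $k$ that

$$\|v-v'\|\le\rho_k+a_k\quad\Longrightarrow\quad D_\alpha(Y_k^v\|\bar Y_k^{v'})\le\sum_{j\ge k}R_j .$$

For $k=n$ this is the definition of $R_n$, since $\rho_n=0$.

For $k<n$, choose $a$ on the segment from $0$ to $v-v'$ with $\|a\|\le a_k$ and $\|v-v'-a\|\le\rho_k$. For every $z$,

$$\|\mathcal T_{k+1}(v+z)-\mathcal T'_{k+1}(v'+a+z)\|\le\rho_k+s_{k+1}=\rho_{k+1}+a_{k+1}.$$

Translate the integration variable as in (9). Lemma 1 and the induction hypothesis then give

$$M(Y_k^v\|\bar Y_k^{v'})\le e^{(\alpha-1)R_k}\,e^{(\alpha-1)\sum_{j>k}R_j},$$

which completes the induction. At $k=1$, the values $v=\mathcal T_1(u_0)$ and $v'=\mathcal T_1'(u_0)$ satisfy $\|v-v'\|\le s_1=\rho_1+a_1$, and the proposition follows. $\square$
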